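# The Price of Hidden Inputs in Learn-Then-Differentiate Gradient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learn-then-differentiate (LTD) and likelihood-ratio estimators both differentiate a probability measure, but LTD never sees the simulator's random inputs. We determine what this costs. With $d$ independent inputs and $n$ runs, the likelihood-ratio estimator of all $r$th-order derivatives has mean squared error of order $d^r/n$. For Gaussian, Poisson, gamma, and many other input families, we show that the black-box minimax error is of order $\min\{1,(dL)^{3r/2}/n\}$, where $L=\log(e+n/d^{3r/2})\le d^{1/3}$. A weighted LTD estimator attains it. For Gaussian and finite-valued inputs, we find the order at every budget. The cost is far larger if the evaluation point is revealed after simulation. With Gaussian inputs and $n=d^\gamma$, the minimax error over a ball converges to a positive step function of $\gamma$, which we identify.

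## 1. Introduction

Simulation models often have many parameters, such as a service rate for each station, a demand rate for each product, or an initial price for each asset. Optimization and risk management require the sensitivities to all of them. The dependence of a gradient estimator on the number of parameters can then matter as much as its convergence rate.

When the parameters enter through the input distribution, two approaches accommodate discontinuous performance functions. The first is the likelihood-ratio (LR) method, which multiplies each output by a score computed from the realized inputs (Reiman and Weiss 1989, Glynn 1990). By reweighting, it also yields derivatives at parameter values that were never simulated (Rubinstein and Shapiro 1993).

The second approach uses only design points and outputs. It includes finite differences, simultaneous perturbation (Spall 1992), and *learn-then-differentiate* (LTD), which differentiates a fitted surrogate. Lin, Zhang, and Hong (2026) show that a weighted LTD estimator differentiates a learned representation of the input measure, which places LTD in the same class as LR. They also show that, in fixed dimension, smoothness of that measure permits rates arbitrarily close to the canonical $n^{-1/2}$.

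This interpretation invites a direct comparison, since both methods exploit the same smooth measure and only LR observes samples from it. Two questions arise. The first is *How much accuracy is lost by not seeing the inputs?* The second is *Does the loss remain moderate when simulation is done offline?* Hölder and Sobolev rates do not settle either question, because expectations of bounded outputs form a much smaller class than smooth functions.

This paper makes three contributions.

1. *The price at a known evaluation point.* For a broad class of input families, hiding the inputs multiplies the mean squared error by $\sqrt d$ for each order of differentiation, apart from a logarithmic factor that we also determine. The lower bound covers all adaptive designs and all estimators.

2. *An optimal weighted surrogate.* An extrapolated local polynomial surrogate attains the bound. Its design is nonadaptive, and it uses the input family only through one constant.

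3. *The price of offline learning.* For Gaussian inputs, we find the exact high-dimensional limit of the offline minimax error. It is positive for every polynomial budget, whereas LR reweighting has an error bound that is free of the dimension.

Section 2 introduces the model and reviews existing guarantees. Section 3 constructs the surrogate and formalizes the two questions, which Sections 4 and 5 answer. Section 6 gives examples, and Section 7 concludes.

## 2. Foundations

Let $\{Q_t:t\in I\}$ be a family of distributions, where $I$ is an interval with $0$ in its interior. At a parameter $\theta\in I^d$, the simulator draws
$$\xi=(\xi_1,\dots,\xi_d)\sim P_\theta=Q_{\theta_1}\otimes\cdots\otimes Q_{\theta_d}.$$
It returns $F\in[-1,1]$, an unknown measurable function of $\xi$ and of auxiliary randomness that does not depend on $\theta$. Write $f(\xi)=\mathbb E[F\mid\xi]$ and $J(\theta)=\mathbb E_\theta f(\xi)$. Every measurable $f$ with $|f|\le1$ arises from a simulator with outputs $\pm1$.

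A *black-box procedure* makes $n$ runs with fresh randomness. It chooses each design point $\theta^i$ from the earlier outputs and a private seed, and observes only the output $F_i$. It may know the family $\{Q_t\}$.

For $r\ge1$, let $D^{(r)}J$ be the vector $(D^\alpha J)_{|\alpha|=r}$. Vector norms are Euclidean. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $r$ and the input family.

### 2.1 Input Models

**Assumption 1 (Analyticity).** There are $B\ge1$ and functions $\ell_k$ with $\|\ell_k\|_{L_2(Q_0)}\le B^k$ such that every $t$ with $|t|\le1/(2B)$ lies in $I$ and satisfies $dQ_t/dQ_0=\sum_{k\ge0}\ell_kt^k$.

Necessarily $\ell_0=1$ and $\mathbb E_0\ell_k=0$ for $k\ge1$.

**Assumption 2 (Curvature).** We have $\ell_1\ne0$, and some bounded function $h$ satisfies $\mathbb E_0h=0$ and $\mathbb E_th\ge\min\{t^2,1\}$ for all $t\in I$.

Assumption 2 says that one statistic responds to a parameter change in either direction. It is needed only for the lower bound. Appendix A proves the following proposition.

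**Proposition 1.** *Both assumptions hold in each of these cases:*

*(i) a natural exponential family with at least three support points, with $I$ compact and interior to the natural parameter space;*

*(ii) Gaussian inputs, meaning $Q_t=N(t,1)$ and $I=\mathbb R$;*

*(iii) a family satisfying Assumption 1 with $\ell_1,\ell_2$ linearly independent, restricted to a small enough interval.*

### 2.2 Limitations of Existing Guarantees

If the inputs are visible, the LR estimator averages $F\,\alpha!\prod_j\ell_{\alpha_j}(\xi_j)$ over runs at $\theta=0$. Its worst-case squared error for $D^{(r)}J(0)$ is of order $d^r/n$.

Black-box guarantees are usually stated for smoothness classes. The LTD rates of Lin et al. (2026), like those of Stone (1982), treat $d$ as fixed. Lam, Li, and Zhang (2021) study minimax gradient estimation under a third-order remainder bound. For zeroth-order optimization of strongly convex, $\beta$-smooth functions, the minimax error is $(d^2/n)^{(\beta-1)/\beta}$ (Akhavan et al. 2024, Zhang et al. 2026).

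The strongest earlier guarantee we know for our problem is due to Yu et al. (2024). If the Hessian is Lipschitz in Frobenius norm, as it is for Gaussian inputs, their gradient estimator has squared error of order $(d^{3/2}/n)^{2/3}$. Thus the sufficiency of $d^{3/2}$ runs at constant accuracy follows from their work in that case. We improve the exponent $2/3$ to $1$, with the exact logarithmic factor, and treat other inputs and higher derivatives. The lower bounds in these papers do not transfer to our problem, since their hard functions need not be expectations of bounded outputs.

## 3. A Weighted Surrogate for Hidden Inputs

### 3.1 Construction

The surrogate combines local polynomial fits at several bandwidths. Bias cancellation of this kind goes back to Fabian (1967) and Polyak and Tsybakov (1990). Here its order grows with the budget, so we need weights of small total mass.

**Lemma 1.** *For integers $N\ge r$, there is a finitely supported signed measure $\mu$ on $[-1,1]$ with total variation $\|\mu\|\le N^r$ and $\int t^j\,d\mu=\mathbf 1\{j=r\}$ for $r\le j\le N$.*

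*Proof.* The interpolation formula of Riesz (1914) states that every trigonometric polynomial $T$ of degree at most $N$ satisfies
$$T'(x)=\sum_{l=1}^{2N}c_lT(x+x_l),\qquad x_l=\frac{(2l-1)\pi}{2N},\quad c_l=\frac{(-1)^{l+1}}{4N\sin^2(x_l/2)},$$
with $\sum_l|c_l|=N$. Applying it $r$ times expresses $T^{(r)}(0)/r!$ through values of $T$, with total weight at most $N^r$. Map the nodes to $[-1,1]$ by the sine function, and take $T(x)=\sin^jx$. ∎

Let $q_k$ be the Legendre polynomial of degree $k$, scaled so that $\frac12\int_{-1}^1x^kq_k(x)\,dx=k!$, and put $q_\alpha(u)=\prod_jq_{\alpha_j}(u_j)$. Fix a bandwidth $a>0$. For run $i$, independently draw $T_i\sim|\mu|/\|\mu\|$ and $U^i$ uniform on $[-1,1]^d$, and simulate at $\theta^i=aT_iU^i$. Define
$$\widehat J_n(\theta)=\sum_{i=1}^nw_i(\theta)F_i,\qquad w_i(\theta)=\frac{\|\mu\|\operatorname{sgn}\mu(\{T_i\})}{n}\sum_{|\alpha|\le r}\frac{T_i^{r-|\alpha|}q_\alpha(U^i)}{a^{|\alpha|}}\frac{\theta^\alpha}{\alpha!}.\tag{1}$$
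This is a weighted surrogate with response-independent weights in the sense of Lin et al. (2026).

### 3.2 Two Questions

*Question 1. How accurate can a black-box estimator be at a known point?* We seek the order of
$$\mathcal R_r(n,d)=\inf\ \sup_F\ \mathbb E\|\widehat g-D^{(r)}J(0)\|^2,$$
where the infimum is over all black-box procedures and their estimates $\widehat g$.

*Question 2. How accurate can it be if the point is revealed later?* Suppose that all runs precede the disclosure of a point $\theta$ and a direction $u$. For a fixed radius $\rho>0$, we study
$$\mathcal R^{\rm off}(n,d)=\inf\ \sup_F\ \sup_{\|\theta\|\le\rho,\ \|u\|=1}\mathbb E\big(\widehat g(\theta,u)-u^\top\nabla J(\theta)\big)^2.$$

## 4. Statistical Efficiency at a Known Point

Throughout this section, $L=\log(e+n/d^{3r/2})$.

### 4.1 Accuracy of the Weighted Surrogate

A typical $P_\theta$ with coordinates of size $t$ separates from $P_0$ once $t\gg d^{-1/2}$. Averaging over a symmetric design cancels the first-order terms, and the mixture stays close to $P_0$ until $t\approx d^{-1/4}$. The next lemma extends this observation to complex bandwidths.

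**Lemma 2.** *Under Assumption 1, there is a holomorphic function $g=(g_\alpha)_{|\alpha|=r}$ on $|z|<1/B$ with $g(0)=D^{(r)}J(0)$ such that, for real $t$ and complex $z$ of modulus at most $1/(2B)$,*
$$\mathbb E[J(tU^1)q_\alpha(U^1)]=t^rg_\alpha(t),\qquad \|g(z)\|\le C\exp(4B^4d|z|^4).$$

*Proof.* Let $m_{lk}=\frac12\int_{-1}^1x^lq_k(x)\,dx$, which vanishes for $l<k$ and is bounded for $k\le r$. Define
$$\psi_k=\sum_{l\ge k}m_{lk}z^{l-k}\ell_l,\qquad g_\alpha(z)=\mathbb E_0\Big[f(\xi)\prod_j\psi_{\alpha_j}(\xi_j)\Big].$$
The two identities follow by substituting the likelihood expansion. The functions $\psi_1,\dots,\psi_r$ and $\eta=\psi_0-1$ have mean zero.

Since $|f|\le1$, it suffices to bound the $L_2(P_0)$ norm of $\sum_\alpha A_\alpha\prod_j\psi_{\alpha_j}(\xi_j)$ for complex unit vectors $A$. Expanding each factor $\psi_0=1+\eta$ gives
$$\sum_\alpha\ \sum_{S\cap\operatorname{supp}\alpha=\emptyset}A_\alpha\prod_{j\in\operatorname{supp}\alpha}\psi_{\alpha_j}(\xi_j)\prod_{j\in S}\eta(\xi_j).$$
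Terms with different sets $E=S\cup\operatorname{supp}\alpha$ are orthogonal. A given $E$ occurs in at most $|E|^r$ terms, and $|E|^r\le C2^{|S|}$ for each of them. Cauchy–Schwarz within each group yields
$$\|g(z)\|^2\le C\max_{1\le k\le r}(1+\|\psi_k\|_{L_2})^{2r}\,\big(1+2\|\eta\|_{L_2}^2\big)^d.\tag{2}$$
For $|z|\le1/(2B)$, we have $\|\psi_k\|_{L_2}\le C$. Because $m_{10}=0$, we also have $\|\eta\|_{L_2}\le2B^2|z|^2$. ∎

**Theorem 1.** *Under Assumption 1, take $N=\lceil L\rceil+r$ and $a=(8B)^{-1}\min\{1,(N/d)^{1/4}\}$. Then the surrogate (1) satisfies, for all $n,d\ge1$,*
$$\sup_F\mathbb E\|D^{(r)}\widehat J_n(0)-D^{(r)}J(0)\|^2\le\frac Cn\max\{(dL)^{3/2},dL^2\}^r.$$

*Proof.* By Lemma 2, the estimator has mean $\int t^rg(at)\,d\mu(t)$, and
$$\max_{|z|=2a}\|g(z)\|\le Ce^{N/10}.\tag{3}$$
By Cauchy's inequality, the $j$th Taylor coefficient of $t\mapsto g(at)$ has norm at most $Ce^{N/10}2^{-j}$. Lemma 1 preserves the constant term and removes the terms with $1\le j\le N-r$. The squared bias is therefore at most
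$$CN^{2r}e^{N/5}4^{-N}\le Ce^{-N}\le Cd^{3r/2}/n.$$
The runs are independent and $|F_i|\le1$, so the total variance is at most
$$\frac{\|\mu\|^2}{na^{2r}}\sum_{|\alpha|=r}\mathbb Eq_\alpha(U^1)^2\le\frac Cn\Big(\frac{dN^2}{a^2}\Big)^r.\tag{4}$$
Substituting $N$ and $a$ proves the claim. ∎

### 4.2 A Lower Bound for All Black-Box Procedures

#### 4.2.1 An Information Inequality.

We use a form of the van Trees inequality (Gill and Levit 1995) that allows adaptive designs.

**Lemma 3.** *Consider simulators with outputs $\pm1$, indexed by $v\in[-\delta/\sqrt p,\delta/\sqrt p]^p$, with $|J_v|\le1/2$. Let $G(v)$ list $p$ distinct components of $D^{(r)}J_v(0)$. Suppose that $J_v(\theta)$ and $G(v)$ are continuously differentiable in $v$, with*
$$\|\nabla_vJ_v(\theta)\|\le A,\qquad \partial G_l/\partial v_l\ge\kappa>0$$
*for all $v,\theta,l$. Then*
$$\mathcal R_r(n,d)\ge\frac{\kappa^2}{2nA^2/p^2+\pi^2/\delta^2}.$$

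*Proof.* Condition on the procedure's seed. An output sequence $y$ has probability $P_v(y)=\prod_i(1+y_iJ_v(\theta^i))/2$, where $\theta^i$ depends only on $y_1,\dots,y_{i-1}$. Give $v$ the prior density $\lambda(v)\propto\prod_l\cos^2(\pi\sqrt p\,v_l/(2\delta))$, and let $S=\nabla_v\log(\lambda(v)P_v(y))$.

The prior score has second moment $\pi^2p^2/\delta^2$. Given $v$, the $n$ output scores are martingale differences, each with second moment at most $4A^2/3$. Hence $\mathbb E\|S\|^2\le2nA^2+\pi^2p^2/\delta^2$. Integration by parts gives
$$\mathbb E\langle\widehat G-G(v),S\rangle=\mathbb E\sum_l\partial G_l/\partial v_l\ge\kappa p.$$
Now apply Cauchy–Schwarz. ∎

#### 4.2.2 A Window Function.

Zeroth-order lower bounds commonly multiply a signal by a cutoff in $\theta$, so that distant runs are uninformative (e.g., Zhang et al. 2026). Our simulator cannot do this, because it sees $\xi$ and not $\theta$. It must produce the cutoff in expectation. The following construction is related to the linear estimators for noisy population recovery, where the scale $d^{1/3}$ also appears (De et al. 2017, Polyanskiy et al. 2017).

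For a permutation-invariant function $W$ on $\{\pm1\}^d$, let $\overline W(k)$ be its mean when $k$ coordinates equal $+1$ and the others are independent fair signs.

**Lemma 4.** *Let $K\ge1$ be an integer and $\Lambda_0=d^{1/2}K^{-3/2}$. There are $H\le e^{CK}$ and a permutation-invariant $W:\{\pm1\}^d\to[-H,H]$ such that*
$$\overline W(0)\ge\tfrac12,\qquad|\overline W(k)|\le C(1+k/\Lambda_0)^{-r}\quad(0\le k\le d).$$

*Proof.* Define the polynomial $R$ of degree $K-1$ by $R(\cos^2x)=\sin^2(Kx)/(K\sin x)^2$. The recurrence for Chebyshev polynomials of the second kind bounds the sum of its absolute coefficients by $9^K$. Put $P(y)=(yR(y))^r=\sum_{l=1}^{rK}c_ly^l$. On $[0,1)$ we have $0\le R(y)\le\min\{1,K^{-2}(1-y)^{-1}\}$, so
$$P(1)=1,\qquad\sum_l|c_l|\le9^{rK},\qquad0\le P(e^{-x})\le\min\{1,(K^2x)^{-r}\}\quad(x>0).$$

Let $\lambda=(Kd)^{-1/2}$, so that $K^2\lambda=1/\Lambda_0$. Let $z_l=1-e^{-l\lambda}\le r\sqrt{K/d}$, and set
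$$V(\chi)=\sum_lc_l\prod_{j=1}^d(1-z_l\chi_j).$$
Then $\overline V(k)=P(e^{-\lambda k})$. The $l$th product has second moment $e^{-2l\lambda k}(1+z_l^2)^{d-k}\le e^{r^2K}e^{-2\lambda k}$. Minkowski's inequality gives $\overline{V^2}(k)\le81^{rK}e^{r^2K}e^{-2\lambda k}$.

Let $W$ be $V$ clipped to $[-H,H]$, with $H=2K^{2r}81^{rK}e^{r^2K}$. Since $|W-V|\le V^2/H$,
$$|\overline W(k)-P(e^{-\lambda k})|\le\tfrac12K^{-2r}e^{-2\lambda k}\le C(1+K^2\lambda k)^{-r}.$$
Both claims follow. ∎

#### 4.2.3 The Lower Bound.

**Theorem 2.** *Under Assumptions 1 and 2, for all $n\ge1$ and $d\ge r$,*
$$\mathcal R_r(n,d)\ge c\min\Big\{1,\ \frac1n\min\{(dL)^{3/2},d^2\}^r\Big\}.$$

*Proof. Step 1: Reduction to signs.* Rescale $h$ so that $|h|\le1/4$, and let $s=(\operatorname{sgn}\ell_1-\mathbb E_0\operatorname{sgn}\ell_1)/8$. Put $m(t)=\mathbb E_ts$ and $\nu(t)=\mathbb E_th\in[0,1/4]$. The assumptions give
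$$m(0)=\nu(0)=\nu'(0)=0,\qquad m'(0)>0,\qquad m(t)^2\le C\nu(t)\quad(t\in I).$$
From each $\xi_j$, the simulator independently generates two signs $(\sigma_j,\chi_j)$ with probabilities $(1+\sigma s(\xi_j)+\chi h(\xi_j))/4$. Under $Q_t$, their law is
$$\frac{1+\sigma m+\chi\nu}4=\nu\,\frac{1+\chi}4+(1-\nu)\,\frac{1+\sigma m/(1-\nu)}4.\tag{5}$$
We may therefore regard coordinate $j$ as *flagged* with probability $\nu(\theta_j)$. If it is flagged, then $\chi_j=1$ and $\sigma_j$ is fair. Otherwise $\chi_j$ is fair and $\sigma_j$ has mean $m/(1-\nu)$. Given the flags, all $2d$ signs are independent.

*Step 2: The hard simulators.* Fix an integer $1\le K\le d^{1/3}$, so that $\Lambda_0\ge1$ in Lemma 4. For $|S|=r$, let $\sigma_S=\prod_{j\in S}\sigma_j$, and let $\Sigma$ be the vector of these $p=\binom dr$ products. For $\|v\|\le1$, the simulator returns a sign with conditional mean
$$\frac{W(\chi)}{2H}\sin\langle v,\Sigma\rangle.$$
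Let $G_S(v)$ be the mixed derivative of $J_v$ at zero in the coordinates of $S$. Differentiating the product of the laws (5) gives
$$G_S(v)=m'(0)^r\,\frac{\overline W(0)}{2H}\,\mathbb E_0[\sigma_S\sin\langle v,\Sigma\rangle].$$
Since $\mathbb E_0\cos\langle v,\Sigma\rangle\ge1-\|v\|^2/2$, we obtain $\partial G_S/\partial v_S\ge c/H$.

*Step 3: Information in one run.* Fix any $\theta$. Let $M$ be the number of flags and $\Lambda=\mathbb EM=\sum_j\nu(\theta_j)$. Given the flags, the mean vector $b$ of $\sigma$ satisfies $\|b\|^2\le C\Lambda$. For a unit vector $u$, expand in the centered variables $\sigma_j-b_j$ and apply Cauchy–Schwarz:
$$\mathbb E[\langle u,\Sigma\rangle^2\mid\text{flags}]\le\sum_T\Big(\sum_{S\supseteq T}u_S\prod_{j\in S\setminus T}b_j\Big)^2\le\sum_Su_S^2\sum_{T\subseteq S}\|b\|^{2(r-|T|)}=(1+\|b\|^2)^r.$$
Conditional independence of $\sigma$ and $\chi$ now gives
$$\|\nabla_vJ_v(\theta)\|\le\frac CH(1+\Lambda)^{r/2}\,\mathbb E|\overline W(M)|.$$
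Chernoff's bound gives $\Pr(M<\Lambda/2)\le e^{-\Lambda/8}$. Together with Lemma 4 and $\Lambda_0\ge1$, this implies $\mathbb E|\overline W(M)|\le C(1+\Lambda/\Lambda_0)^{-r}$. Because $1+\Lambda\le\Lambda_0(1+\Lambda/\Lambda_0)$, we conclude that $\|\nabla_vJ_v(\theta)\|\le C\Lambda_0^{r/2}/H$ for every $\theta$.

*Step 4: Choice of $K$.* Lemma 3, with $\delta=1$ and $p\ge(d/r)^r$, gives
$$\mathcal R_r(n,d)\ge\frac c{n(dK)^{-3r/2}+e^{C_1K}}$$
for a constant $C_1$. Take $K=\max\{1,\lfloor\min\{L/(2C_1),d^{1/3}\}\rfloor\}$. Then $K\ge c\min\{L,d^{1/3}\}$ and $e^{C_1K}\le Ce^{L/2}$. The definition of $L$ implies
$$e^{L/2}\le C\big(1+n(dL)^{-3r/2}\big).\tag{6}$$
Substitution completes the proof. ∎

### 4.3 Exact Rates

**Corollary 1.** *Under Assumptions 1 and 2, $\mathcal R_r(n,d)\asymp\min\{1,\Delta^r/n\}$ in each of the following cases:*

*(i) $\Delta=(dL)^{3/2}$, for any input family, when $d\ge r$ and $L\le d^{1/3}$;*

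*(ii) $\Delta=\min\{(dL)^{3/2},d^2\}$, for inputs with values in a finite set, all $n$, and all $d\ge r$;*

*(iii) $\Delta=\min\{(dL)^{3/2},d^2L\}$, for Gaussian inputs and all $n,d$.*

*Proof.* Lemma 2 at $z=0$ shows that the zero estimator has risk at most $C$. Theorems 1 and 2 then give (i).

For (ii), it remains to attain $Cd^{2r}/n$. The functions $t\mapsto Q_t(\{x\})$ span a finite-dimensional space, on which each derivative at zero is a finite combination of point evaluations. Apply this in the at most $r$ active coordinates of $\alpha$. It expresses $D^\alpha J(0)$ through at most $C$ values of $J$ with bounded coefficients. Choosing $\alpha$ and one node at random in each run gives an unbiased estimator with total variance at most $Cd^{2r}/n$.

Appendix B proves (iii). ∎

**Remark 1.** *The factor $d^{3r/2}$ is the geometric mean of the LR factor $d^r$ and the factor $d^{2r}$ for estimating each derivative separately. In fixed dimension, finite-valued inputs permit the canonical rate, whereas Gaussian inputs give squared error of exact order $(\log n)^r/n$. Logarithmic losses in fixed dimension are familiar from the estimation of analytic functions (Golubev et al. 1996).*

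## 5. Statistical Efficiency of Offline Learning

We now turn to Question 2 and assume Gaussian inputs. Constants may depend on $\rho$ and on the degree $k$ below. Put
$$\mathcal L_\theta(x)=e^{\theta^\top x-\|\theta\|^2/2},\qquad S_{\theta,u}=u^\top\nabla_\theta\mathcal L_\theta,$$
so that $u^\top\nabla J(\theta)=\mathbb E_0[fS_{\theta,u}]$.

Neither hidden inputs nor late disclosure is costly on its own. If the inputs are visible, reweighting runs made at zero gives risk at most $\mathbb E_0S_{\theta,u}^2/n\le(1+\rho^2)e^{\rho^2}/n$. If they are hidden but $(\theta,u)$ is known, Corollary 1(iii) on the line $\theta+\mathbb Ru$ gives risk $O(\log n/n)$. Both bounds are free of $d$.

To describe the combined effect, define
$$e_k=\sup_{\theta,u\in\mathbb R^2:\ \|\theta\|\le\rho,\ \|u\|=1}\ \ \min_{\deg P\le k}\ \mathbb E_0|S_{\theta,u}-P|,$$
where $P$ ranges over polynomials on $\mathbb R^2$.

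**Theorem 3.** *Let $n=\lceil d^\gamma\rceil$, where $k<2\gamma<k+1$ for an integer $k\ge0$. Then*
$$\lim_{d\to\infty}\mathcal R^{\rm off}(n,d)=e_k^2.$$

*Proof. Upper bound.* Let $s=1/(\sqrt d\log d)$, and simulate at $\theta^i=\sqrt sZ^i$ with independent $Z^i\sim N(0,I_d)$. The hidden vector $X^i=\xi^i/\sqrt{1+s}$ is standard normal and has coordinatewise correlation $\tau=\sqrt{s/(1+s)}$ with $Z^i$. For a polynomial $P=\sum_{|\alpha|\le k}c_\alpha\mathrm{He}_\alpha$, written in probabilists' Hermite polynomials, define
$$\widehat I(P)=\frac1n\sum_{i=1}^nF_i\sum_{|\alpha|\le k}\tau^{-|\alpha|}c_\alpha\mathrm{He}_\alpha(Z^i).$$
Let $f_s(x)=f(\sqrt{1+s}\,x)$. The identity $\mathbb E[\mathrm{He}_\alpha(Z^i)\mid X^i]=\tau^{|\alpha|}\mathrm{He}_\alpha(X^i)$ gives
$$\mathbb E\widehat I(P)=\mathbb E_0[f_sP],\qquad\operatorname{Var}\widehat I(P)\le\tau^{-2k}\,\mathbb E_0P^2/n.\tag{7}$$

Let $J_s(\theta)=\mathbb E_\theta f_s$. For $\|\theta\|\le\rho+1$, the Kullback–Leibler divergence of $N(\sqrt{1+s}\,\theta,(1+s)I_d)$ from $N(\theta,I_d)$ is at most $Cds^2\to0$. Hence $J_s-J\to0$ on this ball, uniformly in $f$. Both functions have second directional derivatives bounded by $\sqrt2$, so Taylor's formula gives
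$$\sup_f\sup_{\|\theta\|\le\rho}\|\nabla J_s(\theta)-\nabla J(\theta)\|\to0.\tag{8}$$

Given $(\theta,u)$, work in a plane containing both vectors, and let $P$ be a best $L_1$ approximation to $S_{\theta,u}$ of degree at most $k$. Then $\mathbb E_0|P|\le2\mathbb E_0|S_{\theta,u}|\le2$. Equivalence of norms on bivariate polynomials of degree at most $k$ gives $\mathbb E_0P^2\le C$. By (7) and (8), $\widehat I(P)$ has bias at most $e_k+o(1)$. Its variance vanishes because $\gamma>k/2$.

*Lower bound.* Fix $\epsilon\in(0,1/2)$. By $L_1$–$L_\infty$ duality, there are an admissible pair $(\theta^*,u^*)$ and a function $f_0$ on $\mathbb R^2$ such that $|f_0|\le1-\epsilon$, $f_0$ is orthogonal to all polynomials of degree at most $k$, and
$$\delta:=\mathbb E_0[f_0S_{\theta^*,u^*}]\ge(1-2\epsilon)e_k.$$
The derivatives of $J_0(y)=\mathbb E_yf_0$ through order $k$ vanish at zero. Its directional derivatives of order $k+1$ are bounded by $\sqrt{(k+1)!}$. Hence $|J_0(y)|\le\|y\|^{k+1}$.

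Let $O$ be a $d\times2$ matrix with orthonormal columns, let $\Pi=I_d-OO^\top$, and put $b=\sqrt d\log d$. Consider simulators with sign outputs and conditional means $\pm f_O$, where
$$f_O(x)=f_0(O^\top x)\,\mathbf 1\{\|\Pi x\|^2\le d-2+b\}.$$
Their expected performances are $\pm J_O$, with
$$J_O(\theta)=J_0(O^\top\theta)\,\Gamma(\|\Pi\theta\|^2),\qquad\Gamma(\lambda)=\Pr\{\chi^2_{d-2}(\lambda)\le d-2+b\}.$$
The function $\Gamma$ is nonincreasing in the noncentrality $\lambda$, and $\Gamma(0)\to1$. Birgé (2001, Lemma 8.1) shows that $\Pr\{\chi_q^2(\lambda)\le q+\lambda-2\sqrt{(q+2\lambda)x}\}\le e^{-x}$. Thus $\Gamma(2b)\le e^{-c\log^2d}$.

Choose $O$ uniformly at random. For fixed $\theta\ne0$, the ratio $Y=\|O^\top\theta\|^2/\|\theta\|^2$ has the $\mathrm{Beta}(1,(d-2)/2)$ law. In particular, $\mathbb EY^{k+1}\le Cd^{-k-1}$ and $\Pr(Y>1/2)=2^{-(d-2)/2}$. If $\|\theta\|^2\le4b$, the bound on $J_0$ gives $\mathbb E_OJ_O(\theta)^2\le C(b/d)^{k+1}$. Otherwise $\mathbb E_OJ_O(\theta)^2\le2^{-(d-2)/2}+\Gamma(2b)$. Since $\gamma<(k+1)/2$,
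$$n\sup_\theta\mathbb E_OJ_O(\theta)^2\to0.\tag{9}$$

Fix any procedure, and let $\mathbb P_*$ be the law of its seed and data when all outputs are fair signs. This law does not depend on $O$. Its divergence from the law under either $f_O$ or $-f_O$ is
$$-\frac12\sum_i\mathbb E_*\log\big(1-J_O(\theta^i)^2\big)\le\frac1{2\epsilon}\sum_i\mathbb E_*J_O(\theta^i)^2.$$
Average over $O$, and apply (9) and Pinsker's inequality. For some $O$, the laws under $\pm f_O$ have total variation distance $o(1)$, uniformly over procedures.

At $(O\theta^*,Ou^*)$ the two targets are $\pm\delta\Gamma(0)$. The two squared errors of any estimate sum to at least $2\delta^2\Gamma(0)^2$, so the larger risk is at least $\delta^2(1-o(1))$. Let $\epsilon\downarrow0$. ∎

In the worst case, then, $d^\gamma$ offline runs are worth exactly as much as knowing the Taylor polynomial of $J$ at zero through degree $\lfloor2\gamma\rfloor$. The next result quantifies the remaining error and gives an LTD estimator for the whole gradient.

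**Corollary 2.** *For every $k\ge0$,*
$$\frac{e^{-\rho^2/2}\rho^{2k}}{2^{k+2}(k+1)!}\le e_k^2\le\bar e_k^{\,2}:=\sum_{j>k}\frac{j^2\rho^{2j-2}}{j!}.$$
*Moreover, let $\mathcal L_{\theta,k}=\sum_{|\alpha|\le k}\theta^\alpha\mathrm{He}_\alpha/\alpha!$. If $n=\lceil d^\gamma\rceil$ with $\gamma>1+k/2$, the weighted surrogate $\widetilde J_n(\theta)=\widehat I(\mathcal L_{\theta,k})$ satisfies*
$$\limsup_{d\to\infty}\ \sup_F\sup_{\|\theta\|\le\rho}\mathbb E\|\nabla\widetilde J_n(\theta)-\nabla J(\theta)\|^2\le\bar e_k^{\,2}.$$

*Proof.* The degree-$j$ Hermite components of $\mathcal L_\theta$ and $\mathcal L_{\theta'}$ have inner product $(\theta^\top\theta')^j/j!$. Differentiating in both arguments gives $\mathbb E_0[u^\top\nabla_\theta(\mathcal L_\theta-\mathcal L_{\theta,k})]^2\le\bar e_k^{\,2}$. This proves $e_k\le\bar e_k$. With (8), it also bounds the norm of the surrogate's gradient bias by $\bar e_k+o(1)$. By (7), the total variance is at most $Cd\tau^{-2k}/n\to0$.

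For the lower bound, let $q=k+1$ and $f(x)=\mathrm{He}_q(\sqrt2x_1)e^{-x_1^2/2}/\sqrt{q!}$. The inequality $|\mathrm{He}_q(y)|\le\sqrt{q!}\,e^{y^2/4}$ of Indritz (1961) gives $|f|\le1$. A Gaussian integral gives
$$J(\theta)=\frac{\theta_1^qe^{-\theta_1^2/4}}{\sqrt{2^{q+1}q!}}.$$
Thus $f$ is orthogonal to polynomials of degree at most $k$, and so $\|\nabla J\|\le e_k$ on the ball. The mean value theorem yields $e_k\ge J(\rho,0)/\rho$. ∎

Both bounds on $e_k^2$ equal $k^{-k}e^{O(k)}$. Hence the budget exponent needed for limiting root mean squared error $\varepsilon$ is
$$\gamma=(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0),$$
both for directional derivatives and for the whole gradient. No fixed polynomial budget is consistent.

**Remark 2.** *Step-shaped risk curves, with steps at integer exponents, are known for kernel regression (Ghorbani et al. 2021). Hiding a high-degree function in a random subspace is a standard device in statistical-query lower bounds, where it produces computational barriers at $d^{k/2}$ (Damian et al. 2024). In Theorem 3, the hidden inputs and the radial cutoff make this barrier hold for every procedure, regardless of computation.*

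## 6. Examples

### 6.1 Geometric Asian Options

Lin et al. (2026) observe numerically that LTD is much less sensitive than path-based LR to the number $m$ of monitoring dates. Our results locate the worst-case crossover.

Consider $d$ independent geometric Brownian motions with volatility $\sigma$ and horizon $T$, and a digital payoff $\pm1$ that depends on their geometric averages. Each log-average is Gaussian with variance $v_m=\sigma^2T(m+1)(2m+1)/(6m^2)$. If initial log-prices are measured in units of $\sqrt{v_m}$, the inputs are Gaussian in our sense for every $m$. The minimax black-box gradient error is therefore of order $\min\{(dL)^{3/2},d^2L\}/n$ once this is below one.

The path-based score for one asset has second moment $(m+1)(2m+1)/(6m)$, so the worst-case LR error is of order $dm/n$. The two orders cross at
$$m\asymp\min\{\sqrt d\,L^{3/2},\ dL\}.$$

### 6.2 Reliability Systems

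Suppose that each input is the state of a binary component, parameterized by its failure probability. Then $dQ_t/dQ_0=1+t\ell_1$, and Assumption 2 fails. The function $g$ in Lemma 2 is constant. With $N=r$ and $a=1/(2B)$, the LTD estimator is unbiased and has error at most $Cd^r/n$, the same order as LR.

Now let each input count the failures in a pair of identical independent components, parameterized by log-odds. This exponential family has three support points, so Corollary 1(ii) applies. Passing from two states to three raises the budget for a fixed small gradient error from $O(d)$ to order $d^{3/2}$.

## 7. Conclusion

At a known evaluation point, hiding the inputs costs a factor $\sqrt d$ per derivative order and an explicit logarithm, and a weighted LTD estimator loses no more. Offline, hiding Gaussian inputs replaces a dimension-free guarantee by an error that no polynomial budget removes.

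These are worst-case results for independent inputs without common random numbers, and structured simulators may be much easier. Two cases remain open. For general input families with $L>d^{1/3}$, our bounds can differ by a factor of order up to $L^{2r}$. Theorem 3 does not give the limit when $2\gamma$ is an integer.

# Electronic Companion

## A. Verification of the Input Conditions

*Proof of Proposition 1.* (i) The map $z\mapsto e^{zx}/\mathbb E_0e^{zX}$ is holomorphic near zero with values in $L_2(Q_0)$. Cauchy's inequality gives Assumption 1, and $\ell_1=x-\mathbb E_0X\ne0$.

Choose $a<b$ so that $A_1=(-\infty,a)$, $A_2=[a,b]$, and $A_3=(b,\infty)$ all have positive mass. Their conditional means satisfy $x_2=\lambda x_1+(1-\lambda)x_3$ for some $\lambda\in(0,1)$. Put
$$h=\frac{\lambda\mathbf 1_{A_1}}{Q_0(A_1)}-\frac{\mathbf 1_{A_2}}{Q_0(A_2)}+\frac{(1-\lambda)\mathbf 1_{A_3}}{Q_0(A_3)}.$$
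Then $h$ is orthogonal to affine functions. If $\phi$ is strictly convex and integrable, subtracting its chord through $a$ and $b$ shows that $\mathbb E_0[h\phi]>0$. Taking $\phi(x)=e^{tx}$ shows that $\mathbb E_th>0$ for $t\ne0$. Taking $\phi(x)=x^2$ shows that $\mathbb E_th/t^2$ has a positive limit at zero. By compactness, a multiple of $h$ satisfies Assumption 2.

(ii) Here $\ell_k=\mathrm{He}_k/k!$, so $B=1$ works. The function $h(x)=2^{-1/2}-e^{-x^2/2}$ has mean $2^{-1/2}(1-e^{-t^2/4})$, and a multiple of it satisfies Assumption 2.

(iii) The functions $1,\ell_1,\ell_2$ are linearly independent. Hence some bounded $h$ satisfies $\mathbb E_0h=\mathbb E_0[h\ell_1]=0$ and $\mathbb E_0[h\ell_2]=2$. Then $\mathbb E_th=2t^2+O(t^3)$. ∎

## B. Gaussian Inputs at All Budgets

This appendix proves Corollary 1(iii).

### B.1 Upper Bound

For Gaussian inputs, the likelihood expansion holds for all $t$, so $g$ in Lemma 2 is entire. The $\ell_k$ are orthogonal with squared norms $1/k!$. Hence $\|\psi_k\|_{L_2}^2\le Ce^{|z|^2}$ and $\|\eta\|_{L_2}^2\le e^{|z|^2}$. Using Lemma 2 for $|z|\le1/2$ and (2) otherwise gives
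$$\|g(z)\|\le C\exp\big(Cd\min\{|z|^4,|z|^2\}\big).$$
Thus (3) holds with $a=a_0\max\{(N/d)^{1/4},(N/d)^{1/2}\}$ for a small constant $a_0$. The bias bound of Theorem 1 is unchanged, and (4) is at most $C\min\{(dL)^{3/2},d^2L\}^r/n$.

### B.2 Lower Bound

Theorem 2 covers the case $d\ge r$ and $L\le d^{1/3}$, so we may assume $d\le rL^3$. Set
$$K=\frac L{324r^2},\qquad\omega^2=K\min\{1,\sqrt{K/d}\}.$$
Then $c\le\omega^2\le L$ and $d^2\omega^2\asymp\min\{(dL)^{3/2},d^2L\}$. With $\operatorname{sinc}y=\sin y/y$, define the entire function
$$\Phi(z)=\operatorname{sinc}^r\!\big(\omega\sqrt{z^\top z}\big)\,(z^\alpha)_{|\alpha|=r},\qquad z\in\mathbb C^d.$$
It has $p\ge d^r/r!$ components, and $\|\Phi(\theta)\|\le\omega^{-r}$ for real $\theta$.

Let $\zeta=Z+\mathrm iZ'$ for independent standard normal vectors $Z,Z'$. Put $b(x)=\mathbb E\Phi(x+\mathrm iZ')$, which is real by symmetry. The law of $\zeta$ is invariant under multiplication by unit complex numbers, so the mean value property gives
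$$\mathbb E_\theta b(\xi)=\mathbb E\Phi(\theta+\zeta)=\Phi(\theta).\tag{10}$$

*A moment bound.* Let $M^4=\sup_\theta\mathbb E\|\Phi(\theta+\zeta)\|^4$, which bounds $\mathbb E_\theta\|b\|^4$ by Jensen's inequality. The majorant $\|z\|^r|\operatorname{sinc}(\omega\sqrt{z^\top z})|^r$ of $\|\Phi(z)\|$ is invariant under real rotations, so we may take $\theta$ on the first axis.

Write $z=\theta+\zeta$ and $\Xi=\sum_{j\ge2}\zeta_j^2$. Since $z^\top z=z_1^2+\Xi$, one square root $y$ of $z^\top z$ satisfies $|y-z_1|\le|\Xi|^{1/2}$. Consequently $|\operatorname{Im}y|\le|Z_1'|+|\Xi|^{1/2}$ and $\|z\|\le|y|+2\|\zeta\|$. The bound $|\operatorname{sinc}x|\le e^{|\operatorname{Im}x|}\min\{1,1/|x|\}$ shows that the majorant is at most
$$(\omega^{-1}+2\|\zeta\|)^r\exp\big(r\omega(|Z_1'|+|\Xi|^{1/2})\big).$$

The real and imaginary parts of $\Xi$ each have moment generating function $(1-4t^2)^{-(d-1)/2}$. For $t=\frac18\min\{1,\sqrt{K/d}\}$, it follows that $\mathbb Ee^{t|\Xi|}\le2e^{16t^2d}\le2e^{K/4}$. Since $\omega^2/t=8K$, we also have
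$$8r\omega|\Xi|^{1/2}\le t|\Xi|+128r^2K,\qquad\mathbb Ee^{8r\omega|Z_1'|}\le2e^{32r^2K}.$$
Cauchy–Schwarz and the independence of $Z_1'$ and $\Xi$ give
$$M^4\le C(\omega^{-1}+\sqrt d)^{4r}e^{81r^2K}\le CL^{6r}e^{L/4}.\tag{11}$$

*The hard simulators.* Let $\delta=\frac12M^{-2}\min\{1,\omega^{-r}\}$. For $\|v\|\le\delta$, use sign outputs with conditional mean $f_v=\frac12\sin\langle v,b\rangle$. By (10) and $|1-\cos x|\le|x|$,
$$2\|\nabla_vJ_v(\theta)\|\le\|\Phi(\theta)\|+\delta M^2\le2\omega^{-r}.$$
Let $G_\alpha(v)=D^\alpha J_v(0)=\mathbb E_0[f_v\mathrm{He}_\alpha]$. Equation (10) gives $\mathbb E_0[b_\alpha\mathrm{He}_\alpha]=D^\alpha\Phi_\alpha(0)=\alpha!$. Therefore
$$2\,\partial G_\alpha/\partial v_\alpha\ge\alpha!-\delta M^2\sqrt{\alpha!}\ge\tfrac12.$$
Lemma 3 yields $\mathcal R_r(n,d)\ge c/(n(d\omega)^{-2r}+\delta^{-2})$. Finally, (11) and (6) give
$$\delta^{-2}\le Ce^{L/2}\le C\big(1+n(d\omega)^{-2r}\big).$$
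Hence $\mathcal R_r(n,d)\ge c\min\{1,(d^2\omega^2)^r/n\}$, as claimed. ∎
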